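\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\def\x{\mathbf x}\def\a{\mathbf a}\def\e{\mathbf e}\def\f{\mathbf f}
\def\g{\mathbf g}\def\u{\mathbf u}\def\v{\mathbf v}\def\s{\mathbf s}
\def\A{\mathbf A}\def\I{\mathbf I}\def\M{\mathbf M}\def\P{\mathbf P}
\def\Q{\mathbf Q}\def\T{\mathbf T}
\def\Sig{\boldsymbol\Sigma}\def\Proj{\boldsymbol\Pi}
\def\E{\mathbb E}\def\C{\mathbb C}\def\Z{\mathbb Z}
\def\CN{\mathcal{CN}}\def\eps{\epsilon}\def\one{\mathbf 1}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\risk}{risk}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The exact value of adaptivity in Fourier sensing of stationary images}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
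Consider estimating a large image from noisy Fourier measurements, where each frequency and the energy spent on it may depend on all earlier measurements. We determine the smallest asymptotic mean squared error for a given energy budget when the image is a window of an arbitrary stationary random field of finite variance. If the field is ergodic, adaptivity gains nothing: a fixed sampling density on the DFT grid does as well as every adaptive scheme, including schemes that sample off the grid. No assumption of sparsity, Gaussianity or mixing is needed. For a general stationary field, the gain is exactly the value of knowing the ergodic component, and it is attained by a two-stage scheme whose first stage uses a vanishing fraction of the energy. The conclusion extends to undersampling. For ergodic wavelet-sparse images with $s$ effective degrees of freedom, $m+3\sqrt{sm}+O(s\log \mathrm{SNR})$ random nonadaptive Fourier samples match any $m$ adaptive ones.
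\end{abstract}

\section{Introduction}

Consider the task of estimating an image from noisy samples of its Fourier transform. This is the usual model of magnetic resonance imaging (MRI), and a scanner can choose each frequency after seeing the earlier samples. One would expect this freedom to be valuable. Images are sparse in wavelet bases, the first samples tell us something about the large coefficients, and the remaining samples can be tuned to those coefficients.

Davenport, Massimino, Needell and Woolf~\cite{DMNW} made this the main example in their study of constrained adaptive sensing. They proved that adaptivity offers little for signals that are sparse in the pixel basis. For wavelet-sparse signals they proposed a two-stage scheme and saw improvements in simulations, but the true size of the benefit was left open.

We compute this benefit for large images with stationary statistics. The answer is that feedback is useful for learning the statistics of the image and for nothing else. We first fix the model and review what is known.

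\subsection{Nonadaptive sensing}

Let $X=(X_t)_{t\in\Z^d}$ be a stationary complex random field with known law and $\E|X_0|^2<\infty$. The image $\x\in\C^n$ is its restriction to $\Omega=\{0,\dots,N-1\}^d$, where $n=N^d$. For $\omega$ in the torus $[0,1)^d$, let $\f_\omega(t)=n^{-1/2}e^{2\pi i\omega\cdot t}$. The rows of the discrete Fourier transform (DFT) correspond to $\omega=k/N$ with $k\in\Omega$. We observe
\begin{equation}\label{model}
y_i=\sqrt{w_i}\,\f_{\omega_i}^*\x+z_i,\qquad \sum_i w_i\le\beta n,
\end{equation}
where the $z_i$ are independent standard circular Gaussians $\CN(0,1)$. A scheme may use any finite number of measurements. This is the sensing energy model of~\cite{ACD} and the weighted model of~\cite[Sec.~3]{DMNW}. It includes $m$ unweighted measurements with noise variance $\sigma^2$, for which $w_i=\sigma^{-2}$ and $\beta=m/(n\sigma^2)$.

A scheme is \emph{nonadaptive} if the pairs $(\omega_i,w_i)$ are chosen in advance, possibly at random. We write $R_N^{\rm na}(\beta)$ for the infimum over such schemes of the mean squared error (MSE) $n^{-1}\E\|\widehat\x-\x\|_2^2$.

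The standard nonadaptive method is variable-density sampling~\cite{LDP,KW,AHPR}. For us a \emph{density} is a strictly positive trigonometric polynomial $\lambda$ on the torus. Giving frequency $\omega$ the weight $\lambda(\omega)$ amounts to observing $X+\xi^\lambda$, where $\xi^\lambda$ is independent stationary circular Gaussian noise with spectral density $1/\lambda$. Define
\begin{equation}\label{Ddef}
\mmse(\lambda)=\E\bigl|X_0-\E[X_0\mid X+\xi^\lambda]\bigr|^2,\qquad
D(\beta)=\inf_{\int\lambda\le\beta}\mmse(\lambda).
\end{equation}

\subsection{Adaptive sensing}

An \emph{adaptive} scheme chooses $(\omega_i,w_i)$ as a function of $y_1,\dots,y_{i-1}$ and a random seed. We write $R_N^{\rm ad}(\beta)$ for the infimum of the MSE over these schemes.

For a Gaussian signal the posterior covariance does not depend on the observed values, and it is classical that adaptivity is useless~\cite{KWW}. The situation is different for sparse signals. With pixel measurements or arbitrary linear measurements, adaptive schemes concentrate their energy on the support and can be far more accurate~\cite{HCN,MN}, although the minimax gain is only logarithmic~\cite{ACD}. For some other signal classes and measurement sets even the worst-case gain is polynomial~\cite{Heinrich,MXJ}.

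\subsection{Constrained sensing}

Less is known under the Fourier constraint. The lower bounds of~\cite{DMNW,HIKP} concern signals that are sparse in the pixel basis, and they match nonadaptive performance up to logarithmic factors. In a wavelet basis, different frequencies see different coefficients, and the analysis in~\cite{DMNW} treats a single nonzero coefficient. The empirical evidence is mixed. Sequential and image-dependent sampling policies are an active subject~\cite{SNPS,Zhang,NYL}, but the best learned policies in~\cite{Bakker} turned out to be nonadaptive.

To describe our results, write the law of $X$ as a mixture of ergodic laws indexed by a random variable $\theta$. We can think of $\theta$ as the complete list of local statistics of the image. Let $\mmse_\theta$ and $D_\theta$ be the quantities in~\eqref{Ddef} for the component $\theta$, and put $\overline D(\beta)=\E D_\theta(\beta)$. We prove that, for all but countably many $\beta$,
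\begin{equation}\label{main}
\begin{aligned}
\lim_{N\to\infty}R_N^{\rm na}(\beta)&=\inf_{\int\lambda\le\beta}\ \E\,\mmse_\theta(\lambda)=D(\beta),\\
\lim_{N\to\infty}R_N^{\rm ad}(\beta)&=\E\inf_{\int\lambda\le\beta}\mmse_\theta(\lambda)=\overline D(\beta).
\end{aligned}
\end{equation}
Thus adaptivity exchanges an infimum and an expectation, and it has no other effect.

If $X$ is ergodic, the two limits are equal. This covers ergodic Markov random fields, hidden Markov wavelet trees~\cite{CNB} with a random grid offset, and the output of any shift-equivariant generative model driven by independent noise. The statement resembles Shannon's theorem that feedback does not increase the capacity of a memoryless channel~\cite{Shannon}. We know of no earlier result that determines the adaptive error exactly for such dependent non-Gaussian models.

The designs that attain~\eqref{main} give some weight to every frequency. We therefore also consider exactly $m$ unweighted samples, with $m<n$ allowed. For compressible ergodic images we show that adaptivity saves only a lower-order number of samples once $m$ is large compared with $s\log\mathrm{SNR}$, where $s$ counts effective degrees of freedom.

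\subsection{Organization}

Section~\ref{sec:lower} proves the lower bounds in~\eqref{main}, which are the main contribution. Section~\ref{sec:design} gives matching nonadaptive and two-stage designs. Section~\ref{sec:case} treats undersampling and wavelet-sparse images. Section~\ref{sec:disc} discusses what remains open.

\section{Lower bounds on adaptive Fourier sensing}\label{sec:lower}

Our main result says that no scheme can beat the best density for the ergodic component at hand. The functions $D$ and $\overline D$ are nonincreasing, and we write $D(\beta+)$ and $\overline D(\beta+)$ for their right limits.

\begin{theorem}\label{thm:lower}
For every stationary field of finite variance and every $\beta>0$,
\[
\liminf_{N\to\infty}R_N^{\rm ad}(\beta)\ge\overline D(\beta+)
\qquad\text{and}\qquad
\liminf_{N\to\infty}R_N^{\rm na}(\beta)\ge D(\beta+).
\]
In particular, if the field is ergodic then $\liminf_N R_N^{\rm ad}(\beta)\ge D(\beta+)$.
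\end{theorem}

The frequencies may be arbitrary points of the torus, and a scheme may spend all its energy on one of them. The bound therefore covers repeated measurements and non-Cartesian trajectories.

A natural approach would be to reveal everything outside a small block of pixels and study the remaining finite problem. This fails in general, because the outside of a block can determine the inside, even at positive entropy~\cite{OW}. We instead hide a sparse random family of large blocks and reveal the other pixels with a little noise. On the hidden blocks, the information matrix of any Fourier scheme is close to a Toeplitz matrix with a smooth symbol. We run the adaptive scheme on data from the nonadaptive experiment with that symbol, and take extra measurements when those data run out. The extra measurements carry too little information to change the MSE. Decoupling by random revealing is in the spirit of~\cite{Montanari,Austin}, and Lemma~\ref{lem:info} uses the method of mixtures~\cite{RS}.

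We say that an observation has \emph{information matrix} $\P$ if it has a sufficient statistic with law $\CN(\P\x,\P)$. A measurement $\a^*\x+z$ has information matrix $\a\a^*$, and these matrices add over independent observations. The \emph{transcript} $W$ of a scheme consists of its seed and its observations. For a continuous $\psi$, we put $\check\psi(h)=\int\psi(\omega)e^{2\pi i\omega\cdot h}d\omega$ and let $\T[\psi]$ be the matrix $(\check\psi(t-t'))_{t,t'\in\Omega}$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to prove the lower bound $D(\beta+)$ in two cases: when $X$ is ergodic and the scheme is adaptive, and when $X$ is stationary and the scheme is nonadaptive. The general adaptive bound then follows by conditioning on $\theta$ and applying Fatou's lemma and monotone convergence. We treat the two cases together.

We need three lemmas. For the first, divide the torus into the $n$ \emph{cells} $k/N+[0,1/N)^d$, $k\in\Omega$.

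\begin{lem}\label{lem:cells}
There is a continuous function $\Phi$, depending only on $d$, with $0\le\Phi(u)\le u$ and $\Phi(u)/u\to0$ as $u\to\infty$, for which the following holds. If $\M=\sum_iw_i\f_{\omega_i}\f_{\omega_i}^*$ and the total weight in cell $k$ is $\bar w_k$, then for all $\kappa>0$,
\[
\|\M\|\le e^{4\pi d}\max_k\bar w_k,\qquad
\log\det(\I+\kappa\M)\le\sum_k\Phi(\kappa\bar w_k).
\]
\end{lem}

\begin{proof}
For a multi-index $\alpha$, let $\mathbf D^\alpha$ be multiplication by $(t/N)^\alpha$, which is a contraction. If $\omega=(k+\upsilon)/N$ with $\upsilon\in[0,1)^d$, then
\[
\f_\omega=\sum_\alpha\frac{(2\pi i\upsilon)^\alpha}{\alpha!}\,\mathbf D^\alpha\f_{k/N},
\qquad\text{and}\qquad \sum_\alpha\frac{(2\pi)^{|\alpha|}}{\alpha!}=e^{2\pi d}.
\]
Minkowski's inequality and Parseval's identity give $\sum_k\sup_{\omega\in\text{cell }k}|\f_\omega^*\u|^2\le e^{4\pi d}\|\u\|_2^2$. This proves the first claim.

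Truncating the series shows that the vectors $\f_\omega$ of one cell lie within distance $\eps_p$ of a subspace of dimension at most $p^d$, where $\eps_p\to0$ uniformly in $N$. Let $\Proj$ project onto this subspace and let $\M_k$ be the part of $\M$ from the cell. Then $\M_k\preceq2\Proj\M_k\Proj+2\Proj^\perp\M_k\Proj^\perp$. Since $\log\det(\I+\cdot)$ is monotone, subadditive and at most the trace on positive semidefinite matrices, we can take
\[
\Phi(u)=\min\Bigl\{u,\ \inf_p\bigl[p^d\log(1+2u)+2\eps_p^2u\bigr]\Bigr\}.
\]
This function is concave and has the stated properties.
\end{proof}

The second lemma simulates an adaptive scheme from nonadaptive data. Suppose that each measurement is labeled \emph{regular} or \emph{exceptional} before it is taken. Let $\Q$ and $\M$ be the sums of $\a_i\a_i^*$ over the regular and exceptional measurement vectors, respectively. Both are functions of $W$.

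\begin{lem}\label{lem:sim}
Suppose that $\Q\preceq L\I$ always. Fix $H\subset\Omega$, $\eps>0$ and a matrix $0\preceq\Q_0\preceq L\I$, and put $K=L+L^2/\eps$. Then $W$ can be generated, with its correct law given $\x$, from independent randomness and the following data:
\begin{enumerate}
\item[(i)] one nonadaptive observation with information matrix $\Q_0+2\eps\I+K\I_{H^c}$, where $\I_{H^c}$ projects onto the coordinates outside $H$;
\item[(ii)] the exceptional measurements;
\item[(iii)] at most $\eps^{-2}\|(\Q-\Q_0)_{HH}\|_F^2$ adaptively chosen \emph{top-ups} $\sqrt K\,\v^*\x+z$, where each $\v$ is a unit vector supported on $H$.
\end{enumerate}
\end{lem}

\begin{proof}
We maintain a subspace $V$, initially $\C^{H^c}$, and a pair $(\u,\P)$. The invariant is that $\u\sim\CN(\P\x,\P)$ conditionally on $\x$ and the transcript so far. Initially $\u$ is the statistic from (i). At all times $\P$ equals $\Q_0+2\eps\I+K\Proj_V$ minus the regular information used so far, where $\Proj_V$ projects onto $V$.

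Exceptional requests are measured directly. Suppose the scheme makes a regular request $\a$. Let $\A$ be the regular information so far, including $\a\a^*$, minus $\Q_0$. Then $\|\A\|\le L$. While some unit vector $\v\perp V$ has $\v^*\A\v>\eps$, we take the top-up $y$ along a top eigenvector $\v$ of the compression of $\A$ to $V^\perp$. We then add $\v$ to $V$, add $\sqrt K\,\v y$ to $\u$, and add $K\v\v^*$ to $\P$. The choice of $\v$ depends only on the transcript, so the invariant is preserved.

When this stops, any $\v_1\perp V$ and $\v_2\in V$ satisfy
\[
(\v_1+\v_2)^*\A(\v_1+\v_2)\le\eps\|\v_1\|_2^2+2L\|\v_1\|_2\|\v_2\|_2+L\|\v_2\|_2^2
\le2\eps\|\v_1\|_2^2+K\|\v_2\|_2^2.
\]
Hence $\P-\a\a^*=2\eps\I+K\Proj_V-\A\succeq0$. We answer the request with
\[
y=\a^*\P^\dagger\u+(1-\a^*\P^\dagger\a)^{1/2}z',
\]
where $z'\sim\CN(0,1)$ is fresh. Computing covariances shows that $y\sim\CN(\a^*\x,1)$, and that $\u-\a y$ is independent of $y$ with law $\CN((\P-\a\a^*)\x,\P-\a\a^*)$. We replace $(\u,\P)$ by $(\u-\a y,\P-\a\a^*)$ and continue.

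The top-up vectors are orthonormal and supported on $H$. Since $\A$ only increases, each of them satisfies $\v^*(\Q-\Q_0)\v>\eps$. This gives the count in (iii).
\end{proof}

The third lemma bounds the information in (ii) and (iii). Let $\widetilde\x=\x+\e$, where $\e\sim\CN(0,\Sig)$ is independent of the simulation and $\Sig$ is diagonal with entries $1/\eps$ on $H$. Define the \emph{imitation} to be the procedure of Lemma~\ref{lem:sim} with two changes. Top-ups are taken of $\widetilde\x$, and exceptional measurements are taken of $\widetilde\x+\g$, where $\g\sim\CN(0,\kappa\I)$ is drawn once. The imitation uses $\x$ only through $\widetilde\x$ and the observation (i).

\begin{lem}\label{lem:info}
Let $\ell$ be the log-likelihood ratio of the simulation to the imitation, given $\x$, $\widetilde\x$ and the observation (i). Under the simulation, averaging over $\e$ alone gives
\[
\E_\e\,\ell\le\frac K{\eps^3}\|(\Q-\Q_0)_{HH}\|_F^2+\log\det(\I+\kappa\M)+\tr\bigl(\Sig\M(\I+\kappa\M)^{-1}\bigr).
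\]
\end{lem}

\begin{proof}
Both procedures choose their measurements by the same rules, so only the densities of the answers enter $\ell$. A top-up with noise $z$ contributes $|z-\sqrt K\v^*\e|^2-|z|^2$. The average of this over $\e$ is $K/\eps$, and Lemma~\ref{lem:sim} bounds the number of such terms.

Let $\s=\sum\a_iz_i$, summed over the exceptional measurements. Their contribution is
\begin{multline*}
-\log\E_\g\exp\bigl(2\,\mathrm{Re}\,\s^*(\e+\g)-(\e+\g)^*\M(\e+\g)\bigr)\\
=\log\det(\I+\kappa\M)+\frac{\|\e\|_2^2}\kappa-\Bigl(\s+\frac\e\kappa\Bigr)^*\Bigl(\M+\frac\I\kappa\Bigr)^{-1}\Bigl(\s+\frac\e\kappa\Bigr).
\end{multline*}
When we average over $\e$, the cross terms vanish and the term quadratic in $\s$ is nonpositive. The terms quadratic in $\e$ give the stated trace.
\end{proof}

We now prove the theorem. Fix $\eps\in(0,1)$ and a sequence of schemes with finite MSE. Pass to a subsequence along which the MSE tends to its lower limit. We will pass to further subsequences freely.

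\medskip\noindent\emph{Step 1: Heavily sampled cells.}
Let $\bar w_k$ be the total weight that the scheme puts in cell $k$. For uniform $k$ this random variable has mean at most $\beta$, so we may assume that its law converges to a law $\nu$ of finite mean. Choose $L_0\ge1$ with $\int(u-L_0)_+\,d\nu(u)\le\eps^3$.

Call the first $L_0$ units of weight in each cell regular and the rest exceptional. A measurement that straddles the threshold is split in two, and the original is recovered as a linear combination of the parts. Set
\[
L=e^{4\pi d}L_0,\qquad K=L+\frac{L^2}\eps,\qquad \zeta=\frac{\eps^5}K,\qquad \eta=\frac\zeta{L^2},\qquad \kappa=\frac{2\eta}\eps .
\]
Lemma~\ref{lem:cells} gives $\Q\preceq L\I$. Since $\Phi$ is continuous and sublinear and the means are bounded, it also gives
\begin{equation}\label{logdet}
\limsup\frac1n\E\log\det(\I+\kappa\M)\le\int\Phi\bigl(\kappa(u-L_0)_+\bigr)\,d\nu(u)\le\kappa\eps^3.
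\end{equation}

\noindent\emph{Step 2: A smooth symbol.}
The matrix $\Q$ is Toeplitz. Write its entries as $q(t-t')$, so that $q(0)\le\beta$. We may assume that $\E|q(h)|^2\to c(h)$ for every $h\in\Z^d$. Each column of $\Q$ has norm at most $L$, so $\sum_hc(h)\le L^2$. Choose $r$ so large that the Fej\'er weights $F(h)=\prod_{l=1}^d(1-|h_l|/r)_+$ satisfy
\begin{equation}\label{fejer}
\sum_h(1-F(h))^2c(h)\le\zeta .
\end{equation}
Put $\lambda_W(\omega)=\sum_hF(h)q(h)e^{-2\pi i\omega\cdot h}$. This is the quadratic form of $\Q$ at the normalized plane wave of frequency $\omega$ on a cube of side $r$. Hence $0\le\lambda_W\le L$ and $\int\lambda_W\le\beta$.

The trigonometric polynomials of degree less than $r$ in each variable with these two properties form a compact set. Let $\lambda_1,\dots,\lambda_J$ be a $\sqrt\zeta$-net of this set in $L^2$. Let $\mathcal E_j$ be the event that $j$ is the first index with $\|\lambda_W-\lambda_j\|_{L^2}^2\le\zeta$. These events form a partition and depend only on the frequencies and weights that the scheme chose.

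\medskip\noindent\emph{Step 3: Hidden blocks.}
For each $j$, let $\Xi=(Y,Y',G,G',\Gamma)$ consist of five copies of the field $X$ with independent stationary Gaussian noises added. Here $Y=X+\xi^{\lambda_j+2\eps}$. The other four noises are white, with variances $1/K$, $1/\eps$, $\eta/\eps$ and $1/\eps$, in that order.

Let $\mathsf h_j(b)$ be the differential entropy of $\Xi$ on a cube of side $b$. It is finite because $X$ has finite variance, and it is at least the entropy of the noise. By subadditivity, $b^{-d}\mathsf h_j(b)$ has a finite limit $\bar{\mathsf h}_j$. Fix $b$ so large that
\begin{equation}\label{bchoice}
\sum_{j=1}^J\bigl(b^{-d}\mathsf h_j(b)-\bar{\mathsf h}_j\bigr)\le\eps^2\eta .
\end{equation}

Fix an offset $o\in\{0,\dots,b-1\}^d$ and tile $\Z^d$ by cubes of side $b$ with corners in $o+b\Z^d$. Call the cubes that lie inside $\Omega$ \emph{blocks}. Hide each block independently with probability $\eta$, and let $H$ be the union of the hidden blocks. Put
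\[
\Q_{0,j}=\T[1/(\lambda_j+2\eps)]^{-1}-2\eps\I,\qquad\text{so that}\qquad 0\preceq\Q_{0,j}\preceq L\I.
\]
The pair $(Y_\Omega,Y'_{\Omega\setminus H})$ has the information matrix required in Lemma~\ref{lem:sim}(i), and we use it to generate $W$. For every $j$, $o$ and $H$, the pair $(X,W)$ has its original law. In particular, it is independent of $H$. In Lemma~\ref{lem:info} we take $\widetilde\x=G$ on $H$ and $\widetilde\x=G'$ off $H$. The average of $\Sig$ over $H$ is then at most $\kappa\I$.

For continuous $\psi$, the matrix $\T[\psi]$ differs from $\sum_k\psi(k/N)\f_{k/N}\f_{k/N}^*$ by $o(\sqrt n)$ in Frobenius norm. This is clear for trigonometric polynomials and follows in general by uniform approximation. Taking inverses, which are uniformly bounded here, gives $\|\Q_{0,j}-\T[\lambda_j]\|_F^2=o(n)$.

On $\mathcal E_j$, the sum over blocks $B$ of $\|(\Q-\T[\lambda_j])_{BB}\|_F^2$ is at most
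\[
n\sum_{|h|_\infty<b}|q(h)-\check\lambda_j(h)|^2\le2n\Bigl(\zeta+\sum_{|h|_\infty<b}(1-F(h))^2|q(h)|^2\Bigr).
\]
By~\eqref{fejer}, the right side has expectation at most $4\zeta n+o(n)$. An entry within one block lies in $H\times H$ with probability $\eta$, and any other entry does so with probability at most $\eta^2$. Since $\|\Q-\Q_{0,j}\|_F^2\le L^2n$, we obtain
\[
\sum_j\E\bigl[\one_{\mathcal E_j}\|(\Q-\Q_{0,j})_{HH}\|_F^2\bigr]\le8\zeta\eta n+\eta^2L^2n+o(n)=9\zeta\eta n+o(n).
\]
After averaging over $H$, the trace in Lemma~\ref{lem:info} is at most $\log\det(\I+\kappa\M)$, because $u/(1+u)\le\log(1+u)$. Together with~\eqref{logdet}, this gives
\begin{equation}\label{ellbound}
\sum_j\E[\one_{\mathcal E_j}\ell]\le\frac{9K\zeta\eta n}{\eps^3}+2\kappa\eps^3n+o(n)=13\eps^2\eta n+o(n).
\end{equation}
Here and below, the $j$th term is computed in the $j$th simulation.

\medskip\noindent\emph{Step 4: A change of measure.}
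The field $\Gamma$ has not been used so far. It will serve to measure the error of $\widehat\x$. Partition $\Omega$ into the blocks and the $o(n)$ leftover pixels. Write $p$ for probability densities of $\Xi$, and $\varphi$ for the density of white noise of variance $1/\eps$. Define
\[
\tau=\log\frac{p(\Xi_\Omega)}{\prod_{\text{parts }A}p(\Xi_A)},\qquad
\iota_B=\log\frac{\varphi(\Gamma_B-X_B)}{p(\Gamma_B\mid Y_B,G_B)},\qquad
e^\Lambda=\frac{e^{-\ell-\tau}\,\varphi(\Gamma_H-\widehat\x_H)}{\prod_{B\subset H}p(\Gamma_B\mid Y_B,G_B)}.
\]

We claim that $\E e^\Lambda\le1$. Condition on $H$. The factor $e^{-\ell}$ replaces the simulation by the imitation. In the imitation, $\widehat\x$ is generated from $Y_\Omega$, $G_H$, $Y'_{\Omega\setminus H}$, $G'_{\Omega\setminus H}$ and independent randomness, so we can integrate out $X$. The factor $e^{-\tau}$ then makes $\Xi$ independent across the parts. Under this new law, given those four inputs and $\widehat\x$, the vectors $\Gamma_B$ for $B\subset H$ are independent with densities $p(\,\cdot\mid Y_B,G_B)$. The remaining factor therefore integrates to one, which proves the claim.

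It follows that $\E[\one_{\mathcal E_j}\Lambda]\le1$. Similarly, $\E e^{-\tau}\le1$ gives $\E[\one_{\mathcal E_j}\tau]\le\E\tau+1$. By the definitions,
\[
\log\frac{\varphi(\Gamma_H-\x_H)}{\varphi(\Gamma_H-\widehat\x_H)}=\sum_{B\subset H}\iota_B-\ell-\tau-\Lambda .
\]
The average of the left side over the noise in $\Gamma$ is $\eps\|(\widehat\x-\x)_H\|_2^2$. Multiply by $\one_{\mathcal E_j}$, take expectations, and use the independence of $H$ and $(X,W)$. The result is
\begin{equation}\label{key}
\eps\eta\,\E\bigl[\one_{\mathcal E_j}\|\widehat\x-\x\|_2^2\bigr]\ge
\E\Bigl[\one_{\mathcal E_j}\sum_{B\subset H}\iota_B\Bigr]-\E[\one_{\mathcal E_j}\ell]-\E\tau-2 .
\end{equation}
Also $\E\tau=n(b^{-d}\mathsf h_j(b)-\bar{\mathsf h}_j)+o(n)$, so the sum of these terms over $j$ is at most $\eps^2\eta n+o(n)$ by~\eqref{bchoice}.

\medskip\noindent\emph{Step 5: The main term.}
The variable $\iota_B$ is integrable, and its mean is the conditional mutual information $I(X_B;\Gamma_B\mid Y_B,G_B)$. The I-MMSE formula~\cite{GSV} states that the information given by a channel $\sqrt\eps\,\u+\mathbf z$ with standard complex Gaussian noise is the integral over $0\le u\le\eps$ of the minimum squared error at signal-to-noise ratio $u$. That error decreases in $u$, so
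\[
\E\iota_B\ge\eps\,\E\|X_B-\E[X_B\mid Y_B,G_B,\Gamma_B]\|_2^2 .
\]
The triple $(Y,G,\Gamma)$ can be generated from $X+\xi^{\lambda_j+4\eps}$ by adding independent stationary Gaussian noise. Indeed, $\mathrm{diag}(1/a_1,1/a_2,1/a_3)\succeq(a_1+a_2+a_3)^{-1}\one\one^*$ for all positive $a_1,a_2,a_3$. Hence
\begin{equation}\label{iota}
\E\iota_B\ge\eps b^d\mmse(\lambda_j+4\eps)\ge\eps b^dD(\beta+4\eps).
\end{equation}

Let $\mathcal J$ be the $\sigma$-field of events of $X$ that are invariant under $b\Z^d$. The noise fields and the hiding variables are mixing and independent of $X$, so they add no invariant events. By the mean ergodic theorem,
\[
\frac1n\sum_{B\subset H}\iota_B\longrightarrow\eta b^{-d}\psi_o\quad\text{in }L^1,\qquad
\psi_o=\E[\iota_B\mid\mathcal J],
\]
where $B$ is any cube of the tiling with offset $o$. The quantity $\E[\one_{\mathcal E_j}\psi_o]$ involves only the joint law of $(X,W)$, which is the same for all offsets. We may therefore average it over $o$.

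The average of $\psi_o$ over $o$ is invariant under every shift. If $X$ is ergodic, it equals the constant $\E\iota_B$. If the scheme is nonadaptive, then $\mathcal E_j$ is independent of $X$. In both cases the average of $\E[\one_{\mathcal E_j}\psi_o]$ is $\mathbb P(\mathcal E_j)\,\E\iota_B$.

Now average~\eqref{key} over $o$, sum over $j$, and divide by $\eps\eta n$. By~\eqref{ellbound} and~\eqref{iota},
\[
\liminf\frac1n\E\|\widehat\x-\x\|_2^2\ge D(\beta+4\eps)-14\eps .
\]
Letting $\eps\to0$ completes the proof.
\end{proof}

\section{Optimal designs with one and two stages}\label{sec:design}

We next show that the lower bounds are attained on the DFT grid, with at most one round of feedback.

\begin{theorem}\label{thm:upper}
For every stationary field of finite variance and every $\beta>0$, we have $\limsup_N R_N^{\rm na}(\beta)\le D(\beta)$ and $\limsup_N R_N^{\rm ad}(\beta)\le\overline D(\beta)$. The first bound is attained by deterministic designs on the DFT grid. The second is attained by two-stage designs on the DFT grid whose first stage has total weight $o(n)$. Moreover, $\mmse(\lambda)=\E\,\mmse_\theta(\lambda)$ for every density $\lambda$.
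\end{theorem}

A monotone function has at most countably many jumps, so Theorems~\ref{thm:lower} and~\ref{thm:upper} together prove~\eqref{main}. The two-stage architecture of~\cite{DMNW} is therefore enough. The difference is that our first stage estimates the statistics of the image, whereas theirs estimates its support.

Without ergodicity the gain can be arbitrarily large. Split the torus into $J$ equal boxes, choose one uniformly, and let $X$ be circular Gaussian with spectral density $J$ on that box and zero elsewhere. Convexity of $u\mapsto1/(1+u)$ gives $D(\beta)=1/(1+J\beta)$ and $\overline D(\beta)=1/(1+J^2\beta)$. Here feedback saves a factor of $J$ in energy.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first note that $\theta$ is a measurable function of $X+\xi^\lambda$. For a finitely supported sequence $c$, consider the spatial averages over $t$ of $\exp(i\,\mathrm{Re}\sum_h\bar c_h(X+\xi^\lambda)_{t+h})$. They converge almost surely to the characteristic function of the component $\theta$ at $c$, multiplied by a known nonzero factor. Countably many $c$ determine the component. This also proves the last assertion of the theorem.

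Call $\phi$ a \emph{local rule} if it is a bounded continuous function of finitely many coordinates, and put
\[
\risk_\theta(\lambda,\phi)=\E_\theta|X_0-\phi(X+\xi^\lambda)|^2 .
\]
Local rules are dense in $L^2$. Hence the infimum over $\phi$ of this risk is $\mmse_\theta(\lambda)$, and the infimum of its mean over $\theta$ is $\mmse(\lambda)$.

Measure each $\f_{k/N}$ with weight $\lambda(k/N)$. For large $N$ the total weight is $n\int\lambda$. After rescaling and inverting the DFT, we obtain $\x$ plus Gaussian noise whose covariance at lag $h$ is
\[
\frac1n\sum_k\frac{e^{2\pi ik\cdot h/N}}{\lambda(k/N)}.
\]
This Riemann sum converges to the covariance of $\xi^\lambda$. Apply $\phi$ around each pixel, and output zero near the boundary. The MSE tends to $\E\,\risk_\theta(\lambda,\phi)$, which proves the nonadaptive bound.

For fixed $\phi$, the risk is continuous in $\lambda$. So $D_\theta(\beta)$ is the infimum of $\risk_\theta$ over a fixed countable family of pairs $(\lambda_j,\phi_j)$ with $\int\lambda_j<\beta$. In particular, it is measurable in $\theta$. Given $\eps>0$, monotone convergence provides a finite subfamily with
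\[
\E\min_j\risk_\theta(\lambda_j,\phi_j)\le\overline D(\beta)+\eps .
\]
Let $j(\theta)$ be the minimizing index.

In the first stage, give every DFT row the weight $\eps'$, where $0<\eps'<\min\{\eps,\beta-\max_j\int\lambda_j\}$. This yields $\x$ plus white noise. Since $j(\theta)$ is a measurable function of the infinite noisy field, there is an estimate $\widehat\jmath$ based on a fixed finite window whose probability of error is as small as we wish. In the second stage, use the pair with index $\widehat\jmath$.

The rules are bounded and the variables $n^{-1}\|\x\|_2^2$ are uniformly integrable. We can therefore make the contribution of the event $\widehat\jmath\ne j(\theta)$ at most $\eps$. The limiting MSE is then at most $\overline D(\beta)+2\eps$. Letting $\eps\to0$ slowly with $N$ completes the proof.
\end{proof}

\section{Case study: Undersampled measurements of wavelet-sparse images}\label{sec:case}

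We now turn to the unweighted model of~\cite{DMNW}, in which
\[
y_i=\f_{\omega_i}^*\x+z_i,\qquad z_i\sim\CN(0,\sigma^2),\qquad i=1,\dots,m,
\]
and $m=\lfloor\delta n\rfloor$. Theorem~\ref{thm:lower} applies with $\beta=\delta/\sigma^2$. A nonadaptive scheme must now cope with aliasing as well as noise. We show that for compressible images this costs few additional samples.

Say that a stationary field $U$ has \emph{level} at most $S$ if $\E|\sum_tc_tU_t|^2\le S\sum_t|c_t|^2$ for all finitely supported $c$. Equivalently, $U$ has mean zero and a spectral density bounded by $S$.

\begin{definition}\label{def:comp}
The field $X$ is \emph{$\gamma$-compressible} if there is a density $\lambda_0$ with $\int\lambda_0\le\gamma$ such that, for every $v>0$, the error $X-\E[X\mid X+\xi^{\lambda_0/v}]$ has level at most $v$.
\end{definition}

Every field is $1$-compressible. We regard $s=\gamma n$ as the effective number of degrees of freedom.

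\begin{theorem}\label{thm:under}
Let $X$ be ergodic and $\gamma$-compressible, with level at most $S_0$. Fix $\delta>0$ and $\sigma>0$, and put $m=\lfloor\delta n\rfloor$ and $s=\gamma n$. There are nonadaptive schemes that use at most
\begin{equation}\label{count}
m+3\sqrt{sm}+4s\log_2(2+2S_0/\sigma^2)
\end{equation}
random DFT rows and whose MSE has upper limit at most $D(\beta+)$, where $\beta=\delta/\sigma^2$. Their MSE is therefore asymptotically no larger than that of any adaptive scheme with $m$ Fourier measurements.
\end{theorem}

The ratio of~\eqref{count} to $m$ is close to one whenever $m\gg s\log(2+S_0/\sigma^2)$, and this can hold with $m$ far below $n$. The proof converts aliasing into colored Gaussian noise, as in the message passing method of~\cite{MHMT}. It uses a fresh batch of samples at each iteration, as in the golfing scheme of~\cite{Gross}. All batches are drawn in advance.

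Before giving the proof, we describe the wavelet models that the theorem covers. Take an orthonormal wavelet basis of $\ell^2(\Z^d)$ with finitely many subbands, each invariant under $b\Z^d$. Let $\Proj_l$ be the projection onto subband $l$. Assume the following about the coefficients.
\begin{itemize}
\item They are stationary and ergodic under $b\Z^d$, with second moments at most $S_0$.
\item Their joint law is unchanged when any one coefficient changes sign.
\item A coefficient in subband $l$ is nonzero with probability at most $\rho_l\in(0,1]$.
\end{itemize}
Let $X$ be the resulting wavelet series, shifted by a uniform element of $\{0,\dots,b-1\}^d$. The support and the magnitudes may have any dependence, including tree structure and spatial clustering.

\begin{cor}\label{cor:wave}
Put $\gamma_l=3\rho_l\log(e/\rho_l)$. If the Fourier multiplier with symbol $\lambda_0$ dominates $\sum_l\gamma_l\Proj_l$, then Theorem~\ref{thm:under} applies to $X$ with $\gamma=\int\lambda_0$.
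\end{cor}

If all $\rho_l$ equal $\rho$, we can take $\lambda_0$ constant for any wavelet, and then $s=3\rho n\log(e/\rho)$. For unequal sparsities, let subband $l$ contain $n_l$ of every $n$ coefficients and put $s_l=\rho_ln_l$. Suppose that it is band-limited to a closed set $A_l$ of measure at most $Cn_l/n$, as for Meyer wavelets. Any density above $\sum_l\gamma_l\one_{A_l}$ then works, and we obtain
\[
s\le4C\sum_ls_l\log(en_l/s_l).
\]
In this form the coarse scales need not be sparse at all.

\begin{proof}[Proof of Theorem~\ref{thm:under}]
Call a jointly stationary pair $(X,U)$ \emph{reachable at rate $\delta_0$} if the following holds. There are nonadaptive schemes with at most $(\delta_0+o(1))n$ DFT rows and outputs $U^N$ such that, for $t$ uniform in $\Omega$, the shifted pair $(X_{t+h},U^N_{t+h})_h$ converges to $(X,U)$ in finite-dimensional distributions. Call the pair \emph{strongly reachable} if in addition $\E|U^N_t|^2\to\E|U_0|^2<\infty$. In that case $|U^N_t|^2$ is uniformly integrable and the MSE of $U^N$ tends to $\E|X_0-U_0|^2$.

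If $(X,U)$ is reachable, then $(X,\E[X\mid U])$ is strongly reachable at the same rate. To see this, approximate the conditional expectation in $L^2$ by local rules and take a diagonal sequence. The main step is the following lemma.

\begin{lem}\label{lem:alias}
Let $(X,V)$ be ergodic and strongly reachable at rate $\delta_0$, and let $X-V$ have level at most $S$. Then for every density $\lambda$, the pair $(X,X+\xi^\lambda)$ is reachable at rate $\delta_0+(\sigma^2+S)\int\lambda$.
\end{lem}

\begin{proof}
Let $S_e\le S$ be the spectral density of $X-V$, and put $e_k=\f_{k/N}^*(\x-V^N)$. The Fourier coefficients of the measure $n^{-1}\sum_k|e_k|^2\delta_{k/N}$ are the empirical autocorrelations of $\x-V^N$. They converge in $L^1$ to the autocorrelations of $X-V$. Indeed, we can group the terms into cubes of a large fixed side, pass to the limit by uniform integrability, and apply the ergodic theorem. The measure therefore converges weakly in probability to $S_e\,d\omega$. This limit has no atoms, so $\max_k|e_k|^2/n\to0$ and
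\begin{equation}\label{lyap}
n^{-2}\sum_k(1+|e_k|^2)^2\to0\quad\text{in probability.}
\end{equation}

Put $\mu_k=(\sigma^2+S)\lambda(k/N)$. Measure row $k$ an independent Poisson number of times with mean $\mu_k$. The total exceeds the claimed rate only with vanishing probability, and in that event we discard the excess. From these new measurements form
\[
U^N=V^N+\sum_i\mu_{k_i}^{-1}\bigl(y_i-\f_{k_i/N}^*V^N\bigr)\f_{k_i/N}.
\]
Given $(X,V^N)$, we have $U^N-\x=\sum_k\chi_k\f_{k/N}$, where the $\chi_k$ are independent and centered, with
\[
\E|\chi_k|^2=\frac{\sigma^2+|e_k|^2}{\mu_k},\qquad
\E\chi_k^2=\frac{e_k^2}{\mu_k},\qquad
\E|\chi_k|^4\le C(1+|e_k|^2)^2 .
\]
The covariance of $U^N-\x$ at each fixed lag thus converges to that of the spectral density
\[
\frac{\sigma^2+S_e}{(\sigma^2+S)\lambda}\le\frac1\lambda .
\]
The unconjugated second moment at the sites $t+h$ and $t+h'$ is $n^{-1}\sum_k\mu_k^{-1}e_k^2\,e^{2\pi ik\cdot(2t+h+h')/N}$. Its mean square over $t$ tends to zero by Parseval's identity and~\eqref{lyap}. Lyapunov's condition also follows from~\eqref{lyap}.

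By the central limit theorem, conditionally on $(X,V^N,t)$, the field $U^N-\x$ around $t$ converges to a circular Gaussian field with the displayed spectral density. This limit does not depend on the conditioning. Adding independent Gaussian noise with the complementary spectral density gives $X+\xi^\lambda$.
\end{proof}

Suppose that we have an estimate as in the lemma, with error level $S$. Apply the lemma with $\lambda=\lambda_0/v$ and take the conditional expectation. By Definition~\ref{def:comp}, the new error has level at most $v$, and the added rate is at most $(\sigma^2+S)\gamma/v$. The new pair is ergodic, since it is a factor of the ergodic field $X$ and independent mixing noise. We can therefore iterate.

Start with $V=0$ and $S=S_0$. While $S>\sigma^2$, take $v=S/2$. Each such step has rate at most $4\gamma$, and there are at most $\log_2(2+2S_0/\sigma^2)$ of them. Then take one step with $v=\sigma^2\sqrt{2\gamma/\delta}$, which has rate at most $\sqrt{2\gamma\delta}$.

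Finally, apply the lemma with any density satisfying $\int\lambda\le\beta'$. This has rate at most $\beta'\sigma^2(1+\sqrt{2\gamma/\delta})$, which equals $\delta+\sqrt{2\gamma\delta}$ when $\beta'=\beta$. Since $2\sqrt2<3$, the total stays within~\eqref{count} for some fixed $\beta'>\beta$ and all large $N$. Taking a diagonal sequence over $\lambda$, we obtain limiting MSE at most $D(\beta')\le D(\beta+)$. The last assertion follows from Theorem~\ref{thm:lower}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:wave}]
The field is ergodic. Its coefficients are uncorrelated by sign symmetry, so its level is at most $S_0$.

The $b^d$ shifted laws are each ergodic under $b\Z^d$. The argument at the start of the proof of Theorem~\ref{thm:upper}, applied to this lattice, shows that a noisy observation identifies the shifted law. We may therefore assume that the shift is known.

Inverting the assumed operator inequality shows that the covariance of $\xi^{\lambda_0/v}$ is at most $\sum_l(v/\gamma_l)\Proj_l$. By adding noise, we can observe each coefficient of subband $l$ in independent noise of variance $v_l=v/\gamma_l$. Set an observed coefficient to zero if its squared modulus is at most $v_l\log(1/\rho_l)$, and keep it otherwise.

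The mean squared error is $v_l\rho_l\log(e/\rho_l)$ for a zero coefficient and at most $2v_l\log(e/\rho_l)$ for any other coefficient. Overall it is at most $\gamma_lv_l=v$. The errors are uncorrelated by sign symmetry, so their covariance is at most $v\I$. The error covariance of the conditional expectation is no larger, which verifies Definition~\ref{def:comp}.
\end{proof}

\section{Discussion}\label{sec:disc}

A sparse image has a very non-Gaussian posterior, and an adaptive scheme can learn a great deal about where its large coefficients lie. Our results show that, under a Fourier constraint and an energy budget, this knowledge does not reduce the asymptotic MSE. Every Fourier design treats all parts of the image alike, and for an ergodic image the best such treatment can be chosen in advance. Designing an optimal scheme then reduces to choosing a density in~\eqref{Ddef}.

The results have limits. They are asymptotic and give no rate of convergence. They do not cover signals with a bounded number of nonzero coefficients, such as those in the synthetic experiments of~\cite{DMNW}, and they ignore the cost of computing the estimator. Most importantly, when the number of samples is comparable to $s\log\mathrm{SNR}$ or smaller, the extra terms in~\eqref{count} are not negligible. We have not determined whether adaptivity can save samples in that regime.

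\begin{thebibliography}{99}\small
\bibitem{AHPR} B. Adcock, A. Hansen, C. Poon, and B. Roman. Breaking the coherence barrier: A new theory for compressed sensing. \emph{Forum Math. Sigma}, 5, 2017.
\bibitem{ACD} E. Arias-Castro, E. Cand\`es, and M. Davenport. On the fundamental limits of adaptive sensing. \emph{IEEE Trans. Inform. Theory}, 59, 2013.
\bibitem{Austin} T. Austin. Multi-variate correlation and mixtures of product measures. \emph{Kybernetika}, 56, 2020.
\bibitem{Bakker} T. Bakker, M. Muckley, A. Romero-Soriano, M. Drozdzal, and L. Pineda. On learning adaptive acquisition policies for undersampled multi-coil MRI reconstruction. In \emph{Proc. MIDL}, 2022.
\bibitem{CNB} M. Crouse, R. Nowak, and R. Baraniuk. Wavelet-based statistical signal processing using hidden Markov models. \emph{IEEE Trans. Signal Process.}, 46, 1998.
\bibitem{DMNW} M. Davenport, A. Massimino, D. Needell, and T. Woolf. Constrained adaptive sensing. \emph{IEEE Trans. Signal Process.}, 64, 2016. arXiv:1506.05889.
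\bibitem{Gross} D. Gross. Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Trans. Inform. Theory}, 57, 2011.
\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory}, 51, 2005.
\bibitem{HIKP} H. Hassanieh, P. Indyk, D. Katabi, and E. Price. Nearly optimal sparse Fourier transform. In \emph{Proc. STOC}, 2012.
\bibitem{HCN} J. Haupt, R. Castro, and R. Nowak. Distilled sensing: Adaptive sampling for sparse detection and estimation. \emph{IEEE Trans. Inform. Theory}, 57, 2011.
\bibitem{Heinrich} S. Heinrich. Randomized complexity of mean computation and the adaption problem. arXiv:2401.14100, 2024.
\bibitem{KWW} J. Kadane, G. Wasilkowski, and H. Wo\'zniakowski. On adaption with noisy information. \emph{J. Complexity}, 4, 1988.
\bibitem{KW} F. Krahmer and R. Ward. Stable and robust sampling strategies for compressive imaging. \emph{IEEE Trans. Image Process.}, 23, 2014.
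\bibitem{LDP} M. Lustig, D. Donoho, and J. Pauly. Sparse MRI: The application of compressed sensing for rapid MR imaging. \emph{Magn. Reson. Med.}, 58, 2007.
\bibitem{MXJ} A. Maiti, Y. Xu, and K. Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663, 2026.
\bibitem{MN} M. Malloy and R. Nowak. Near-optimal adaptive compressed sensing. \emph{IEEE Trans. Inform. Theory}, 60, 2014.
\bibitem{MHMT} C. Millard, A. Hess, B. Mailh\'e, and J. Tanner. Approximate message passing with a colored aliasing model for variable density Fourier sampled images. \emph{IEEE Open J. Signal Process.}, 1, 2020.
\bibitem{Montanari} A. Montanari. Estimating random variables from random sparse observations. \emph{European Trans. Telecommunications}, 19, 2008.
\bibitem{NYL} R. Neshatavar, M. Yavartanoo, and K. M. Lee. Learning where and how much to sample: Volume-adaptive k-space acquisition for accelerated MRI. arXiv:2611.24081, 2026.
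\bibitem{OW} D. Ornstein and B. Weiss. Every transformation is bilaterally deterministic. \emph{Israel J. Math.}, 21, 1975.
\bibitem{RS} H. Robbins and D. Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. \emph{Ann. Math. Statist.}, 41, 1970.
\bibitem{SNPS} M. Seeger, H. Nickisch, R. Pohmann, and B. Sch\"olkopf. Optimization of k-space trajectories for compressed sensing by Bayesian experimental design. \emph{Magn. Reson. Med.}, 63, 2010.
\bibitem{Shannon} C. Shannon. The zero error capacity of a noisy channel. \emph{IRE Trans. Inform. Theory}, 2, 1956.
\bibitem{Zhang} Z. Zhang, A. Romero, M. Muckley, P. Vincent, L. Yang, and M. Drozdzal. Reducing uncertainty in undersampled MRI reconstruction with active acquisition. In \emph{Proc. CVPR}, 2019.
\end{thebibliography}
\end{document}
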